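# Averaging estimated treatment regimes over survival horizons: a $\sqrt{n/\log n}$ limit law when decision boundaries cross

Claude

*Autonomous unpublished manuscript*

**Abstract.** With censored data and a binary instrumental variable, a linear treatment regime can be estimated by maximizing a doubly robust estimate of the survival probability at a horizon $t$. This is a cube-root problem. We ask how the errors at different horizons are related when the best regime changes with $t$. We assume continuous covariates, a smooth model in which the best regime traces a regular curve, cross-fitted scores with second-order bias, and either no smoothing or a deterministic bandwidth $O(n^{-1/3})$. When the decision boundaries cross, the errors have long-range dependence. Their weighted averages over horizons are asymptotically normal at rate $\sqrt{n/\log n}$, with an explicit variance that does not depend on the bandwidth. When this variance is positive, and under further independence and positivity conditions, no estimator has a better rate under all small smooth perturbations of the law. When every part of the boundary moves at nonzero speed, the averages are root-$n$ consistent.

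## 1 Introduction

A treatment can harm a patient in the short term and help in the long term, so the best treatment regime depends on the horizon at which survival is assessed. Jiang et al. (2017) estimated the best linear regime at a given horizon by maximizing a weighted Kaplan–Meier estimator. Xia et al. (2022) allowed for unmeasured confounding through an instrumental variable (IV), building on Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021). They suggested that the estimated coefficients might have the cube-root rate of Kim and Pollard (1990).

Our question comes from their analysis of a cancer screening trial. They fit regimes at 1000, 3000 and 5000 days, and the doubly robust age coefficients are $-0.415$, $0.639$ and $-0.476$. The fitted boundaries cross: as the horizon grows, some people enter the treated group while others leave it. How much do such fits repeat each other's errors, and what is gained by combining them?

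Earlier work on combining nonregular estimators relies on independence or short-range dependence. Shi et al. (2018) and Banerjee et al. (2019) average over independent subsamples. Groeneboom et al. (1999) integrate a one-dimensional argmax process. The closest work is Volgushev (2020), who showed that smoothed maximum score estimators at distinct quantile levels are asymptotically independent. His bandwidth is large enough to linearize each estimator, and his hyperplanes never meet on the covariate support, because conditional quantiles cannot cross. Neither feature is available here. Root-$n$ rates can also be obtained by changing the criterion, under additional conditions (Liu et al., 2026). We keep the criterion.

We make three contributions, under the conditions of Section 3. First, each estimation error is within $o_p(n^{-1/2})$ of a centered vector of order $n^{-1/3}$, so bias does not obstruct averaging. Second, the covariance between the errors at $t$ and $t'$ decays like $1/(n|t-t'|)$. This gives the $\sqrt{n/\log n}$ limit law without linearizing any individual estimator. Third, a lower bound shows that the logarithm belongs to the estimation problem itself.

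Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Appendix A gives an example and Appendix B gives intuition. The proofs are in the supporting information that follows.

## 2 Methodology

We observe $n$ independent copies of $O=(L,Z,A,\tilde T,I\{T\le C\})$, where $\tilde T=\min(T,C)$. The IV $Z$ and the treatment $A$ are binary, and $L=(L_1,\tilde X)\in\mathbb R^p$ with $p\ge2$. Put $X=(1,\tilde X^\top)^\top\in\mathbb R^p$. We normalize the coefficient of $L_1$ and consider
$$d_\theta(L)=I\{L_1\le X^\top\theta\},\qquad \theta\in\Theta,$$
where $\Theta$ is compact. Let $T^*(a)$ be the counterfactual survival time and let $S^*(t;\theta)=P\{T^*(d_\theta(L))>t\}$. For $t\in\mathcal T=[t_1,t_2]$, let $\theta(t)$ maximize $S^*(t;\cdot)$. The unrestricted optimal regime need not be linear.

### 2.1 The estimator at one horizon

Let $U$ be the unmeasured confounder. We adopt assumptions A1–A7 of Xia et al. (2022).

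- **A1:** $T^*(a)\perp C\mid Z,L,A$.
- **A2:** $T^*(z,a)\perp(Z,A)\mid L,U$.
- **A3:** $\delta(L)=P(A=1\mid Z=1,L)-P(A=1\mid Z=0,L)\ne0$.
- **A4:** $T^*(z,a)=T^*(a)$.
- **A5:** $Z\perp U\mid L$.
- **A6:** $f(z\mid L)=P(Z=z\mid L)>0$.
- **A7:** $P(A=1\mid Z=1,L,U)-P(A=1\mid Z=0,L,U)=\delta(L)$.

With $\mu_{z,t}(L)=P(T>t\mid Z=z,L)$, the conditional treatment effect on survival is then $\Delta_t=(\mu_{1,t}-\mu_{0,t})/\delta$ (Wang and Tchetgen Tchetgen, 2018). Let $S_T$, $S_C$ and $M_C$ be the two survival functions and the censoring martingale given $(Z,L,A)$. The doubly robust score is
$$W_t=\Delta_t(L)+\frac{2Z-1}{\delta(L)f(Z\mid L)}\Big[H_t-\mu_{0,t}(L)-\{A-P(A=1\mid Z=0,L)\}\Delta_t(L)\Big],$$
$$H_t=\frac{I\{\tilde T>t\}}{S_C(t)}+\int_0^t\frac{S_T(t)}{S_T(r)}\frac{dM_C(r)}{S_C(r)}.$$
It satisfies $E(W_t\mid L)=\Delta_t(L)$. Hence $S^*(t;\theta)$ equals $E\{W_td_\theta(L)\}$ plus a term free of $\theta$.

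Let $\hat W_t$ be the score with nuisance functions cross-fitted over a fixed number of equal folds. Define
$$\hat\theta(t)\in\arg\max_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n\hat W_{t,i}\,\Phi\Big(\frac{X_i^\top\theta-L_{1i}}{h}\Big).\tag{1}$$
Here $\Phi$ is the normal distribution function, $h=O(n^{-1/3})$ is deterministic, and $h=0$ means that $d_\theta$ is used. Any selection that is jointly measurable in $t$ and the data is allowed.

**Remark 1.** Apart from cross-fitting and the bandwidth rule, (1) is the doubly robust procedure of Xia et al. (2022). Suppose that the fitted survival curves are product integrals of step hazards, with no ties between event and censoring times. In their notation, direct substitution gives $\hat\psi_1(a;s)=\hat\psi_2(a;s)-\hat\psi_2(a;s^+)$ and $\hat\psi_2(a;0)=1$. Their product-limit estimator, whenever defined, therefore telescopes to the criterion in (1) plus a term free of $\theta$.

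### 2.2 Combining horizons

For a bounded, piecewise continuous $a:\mathcal T\to\mathbb R^p$, let
$$\theta[a]=\int_{\mathcal T}a(t)^\top\theta(t)\,dt,\qquad \hat\theta[a]=\int_{\mathcal T}a(t)^\top\hat\theta(t)\,dt.$$
These include the mean of a coefficient, its linear trend, and contrasts between early and late horizons.

Suppose also that $\theta(t)=G(t)\vartheta$ for a known continuous matrix function $G$ with $\int G^\top G$ nonsingular. The whole path can then be refitted using $\hat\vartheta=(\int G^\top G)^{-1}\int G^\top\hat\theta$.

## 3 Asymptotic properties

From now on, $c$ and $C$ denote positive constants that do not depend on $n$ or the horizons. We write $x=(1,\tilde x^\top)^\top$.

**C1:** $S^*(t;\theta(t))-S^*(t;\theta)\ge c|\theta-\theta(t)|^2$ on $\Theta$. A ball of fixed radius about $\theta(t)$ lies in $\Theta$, and on it the Hessian of $S^*(t;\cdot)$ is uniformly bounded and Lipschitz. The matrix $V_t=-\nabla^2S^*(t;\theta(t))$ is continuous in $t$.

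**C2:** The path $\theta(\cdot)$ has a continuous derivative $\dot\theta$, and $|\theta(t)-\theta(t')|\ge c|t-t'|$.

**C3:** $L$ has a compactly supported Lipschitz density $\varrho$ on $\mathbb R^p$, and $|W_t|\le C$. With $\omega_{tt'}(L)=E(W_tW_{t'}\mid L)$, the function $\omega_{tt'}\varrho$ is uniformly Lipschitz in $L$ and continuous in $(t,t')$. Moreover, $\int xx^\top(\omega_{tt}\varrho)(x^\top\theta(t),\tilde x)\,d\tilde x\succeq cI$.

**C4:** Write $O=(L_1,O')$, truncating follow-up after $t_2$ if desired. Then $O$ has a density $\pi(l,o')$ with respect to the product of Lebesgue measure and a $\sigma$-finite measure. For $l,l'$ within a fixed distance of $x^\top\theta(t)$,
$$\pi(l,o')\le(1+C|l-l'|)\,\pi(l',o'),\qquad |W_t(l,o')-W_t(l',o')|\le C|l-l'|.$$

**C5:** For some $\kappa>0$, the following event $\mathcal E_n$ has probability tending to one. For every fold and every $t$,
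$$\|\hat W_t-W_t\|_\infty\le n^{-1/4-\kappa},\qquad \|E(\hat W_t-W_t\mid L)\|_\infty\le n^{-1/2-\kappa},$$
where the training sample is held fixed in the expectation.

Condition C2 says that the best regime keeps changing. Conditions C3 and C4 concern smoothness in the covariates. Condition C5 is a uniform version of the usual rate requirement on doubly robust scores, and it holds trivially for known nuisance functions.

**Theorem 1.** *Under A1–A7 and C1–C5, there are centered random vectors $Y_n(t)$, on an enlarged probability space, with $\sup_tE|Y_n(t)|^2=O(1)$ and*
$$\sup_{t\in\mathcal T}E\big\{|\hat\theta(t)-\theta(t)-n^{-1/3}Y_n(t)|\,I_{\mathcal E_n}\big\}=o(n^{-1/2}).$$

At covariate value $x$, the boundary moves with velocity $x^\top\dot\theta(t)$. It pivots about the set where this velocity vanishes. Define
$$\Gamma_t=\int xx^\top(\omega_{tt}\varrho)(x^\top\theta(t),\tilde x)\,\delta_0(x^\top\dot\theta(t))\,d\tilde x.$$
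For $b=(b_0,\tilde b^\top)^\top\neq0$, the symbol $\delta_0(x^\top b)\,d\tilde x$ means surface measure on $\{\tilde x:x^\top b=0\}$ divided by $|\tilde b|$. It is zero if $\tilde b=0$. Thus $\Gamma_t\ne0$ exactly when the pivot meets $\{\omega_{tt}\varrho>0\}$.

**Theorem 2.** *Under A1–A7 and C1–C5,*
$$\sqrt{\frac n{\log n}}\,\big(\hat\theta[a]-\theta[a]\big)\ \xrightarrow{d}\ N(0,\sigma_a^2),\qquad \sigma_a^2=\frac23\int_{\mathcal T}a(t)^\top V_t^{-1}\Gamma_tV_t^{-1}a(t)\,dt.$$
*If in addition $|x^\top\dot\theta(t)|\ge c$ for all $t$ and all $x$ in the support of $X$, then $\sigma_a^2=0$ and $\hat\theta[a]-\theta[a]=O_p(n^{-1/2})$.*

The variance contains no constant from a Chernoff-type distribution. Apart from the curvature $V_t$, it depends only on patients at the pivot.

If $\theta(t)=G(t)\vartheta$, the Cramér–Wold device shows that $\sqrt{n/\log n}\,(\hat\vartheta-\vartheta)$ has a centered, possibly singular, normal limit. Taylor expansion then gives
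$$\sup_t\{S^*(t;\theta(t))-S^*(t;G(t)\hat\vartheta)\}=O_p(n^{-1}\log n).$$
A cube-root fit at one horizon has regret of order $n^{-2/3}$.

The lower bound needs one more condition.

**C6:** Given $(L,U)$, each $T^*(a)$ is independent of $Z$, $A$ and the censoring time jointly. The censoring time is independent of $U$ given $(Z,L,A)$. Both $P\{T^*(1)\le t_1\mid L,U\}$ and $P\{T^*(1)>t_2\mid L,U\}$ are at least $c$.

**Theorem 3.** *Let $P$ satisfy A1–A7, C1–C3 and C6, with $\sigma_a^2>0$. Fix an integer $k\ge1$. There are laws $P_n$ satisfying A1–A7 whose conditional effects on $\mathcal T$ are $\Delta_t+q_n$, where $\|q_n\|_{C^k}\to0$ on a ball containing the support of $L$, such that for some $c_k>0$,*
$$\liminf_{n\to\infty}\ \inf_{T_n}\ \max_{P'\in\{P,P_n\}}P'\Big\{|T_n-\theta_{P'}[a]|\ge c_k\sqrt{\log n/n}\Big\}>0.$$
*The infimum is over all estimators based on $n$ observations.*

The sample laws under $P_n$ are contiguous to those under $P$. When Theorem 2 applies at $P$, the estimator $\hat\theta[a]$ therefore attains this order at both laws.

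## 4 Discussion

When the best regime moves with the horizon, averaging the separate fits improves the error from $n^{-1/3}$ to $\sqrt{\log n/n}$. The logarithm comes from crossing boundaries, which cannot occur in a correctly specified quantile model.

Our conditions exclude discrete covariates, so the screening trial motivates the results but is not covered by them. They also exclude constant paths and data-driven bandwidths. The leading variance dominates only logarithmically, and we have not studied the accuracy of the normal approximation in finite samples. Finally, Theorem 3 concerns the best linear regime with no further model. It does not preclude root-$n$ estimation when the unrestricted optimal regime is known to be linear or the path is known to be parametric.

## Appendix A: Illustration of the conditions

Let $p=2$ and $\mathcal T=[1/2,1]$. Let $L_1$, $L_2$, a binary $U$ and a randomized $Z$ be independent. Give $L_1$ a smooth compactly supported density that is positive on $[-2,2]$. Give $L_2$ a smooth density supported on $[-1,1]$ and positive at zero. Take $P(A=1\mid Z,L,U)=0.1+0.5Z+0.3U$ and independent exponential censoring. Set
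$$P\{T^*(a)>t\mid L,U\}=e^{-(1+U)t}+a\,c\,b(t)(tL_2-L_1),$$
where $c$ is small and $b$ is smooth, supported in $(0,2)$, and equal to one on $\mathcal T$.

Then A1–A7, C1–C4 and C6 hold, and $\theta(t)=(0,t)^\top$. The boundary rotates about the origin, and $\Gamma_t=(\omega_{tt}\varrho)(0,0)\,e_1e_1^\top\ne0$, where $e_i$ is the $i$th coordinate vector.

## Appendix B: Intuition for the logarithm

Heuristically, $\hat\theta(t)$ uses only patients within $n^{-1/3}$ of the boundary at $t$. Two such slabs crossing at angle $|t-t'|$ share a fraction $n^{-1/3}/|t-t'|$ of their patients. This suggests a covariance of order $1/(n|t-t'|)$. Integrating over $|t-t'|>n^{-1/3}$ gives $(2/3)n^{-1}\log n$. The main work is to show that a nonlinear maximizer responds linearly, on average, to the shared patients.

## Supporting information: Proofs

### S1 Conventions and standard bounds

Put $m=n+\sqrt n\log n$, $\epsilon=m^{-1/3}$, $R=\log n$ and $B_r=\{u:|u|\le r\}$. We write $\tilde O(b)$ for a term bounded by $Cb(\log n)^C$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. All variables below have polynomially bounded moments, so such complements can be ignored in expectations. For auxiliary processes, a "maximizer" is a measurable function of the process whose value is within $n^{-10}$ of the supremum.

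Let $\xi$ be standard normal conditioned on $|\xi|\le R$, and let $K(v)=P(v+h\xi/\epsilon\ge0)$. Using this truncated kernel changes the criterion in (1) by $O(e^{-R^2/2})$ on $\mathcal E_n$. Define
$$v_t=\frac{L_1-X^\top\theta(t)}\epsilon,\quad \chi_{t,u}=W_t\{K(X^\top u-v_t)-K(-v_t)\},\quad Q_t(u)=\epsilon^{-2}P\chi_{t,u}.$$
We omit $t$ when it is fixed. Smoothing averages $S^*$ over the centered intercept shift $h\xi e_1$. Hence C1 gives
$$\nabla Q(u)=-Vu+O\{\epsilon(1+|u|^2)\}\ \text{ for }\epsilon|u|\le c,\qquad Q(u)\le C-c|u|^2.\tag{2}$$
The second bound holds whenever $\theta(t)+\epsilon u\in\Theta$. For $\epsilon|u|>c$, it uses the fact that smoothing changes $S^*$ by $O(h)$.

Extend the sample to an infinite sequence and take an independent $\nu\sim\text{Poisson}(m)$. Put
$$\mathbb I(\chi)=\epsilon\Big\{\sum_{i\le\nu}\chi(O_i)-mP\chi\Big\},\qquad N(u)=\mathbb I(\chi_u),\qquad g=Q+N.$$
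For a set $E$ of observations, let $g^E(u)=Q(u)+\mathbb I(\chi_uI_E)$. Also let $g_k(u)=\epsilon^{-2}k^{-1}\sum_{i\le k}\chi_u(O_i)$.

Define the slab $\mathcal S_t(r)=\{|v_t|\le C_1r\}$, with $C_1$ large. For $u\in B_{2R}$, the function $\chi_u$ vanishes off $\mathcal S_t(R)$. For $u\in B_r$ and $r\geq1$, it is bounded by $Ce^{-cv_t^2}$ off $\mathcal S_t(r)$. Let $\hat u_t^{(r)}$ maximize $g^{\mathcal S_t(r)}$ on $B_r$. Then $\hat u_t=\hat u_t^{(R)}$ maximizes $g$ on $B_R$.

All our function classes are of VC type with uniform constants, since $K$ is monotone. For such a class with envelope $F\le b$, we use two bounds on $\sup_\chi|\sum_{i\le n}\{\chi(O_i)-P\chi\}|$.

- **(F1)** For $z\ge1$, it is at most $C\{(nzPF^2)^{1/2}+bz\}$ with probability at least $1-e^{-z}$.
- **(F2)** If $\sup_\chi P\chi^2\le\sigma^2$, it is $\tilde O(\sqrt n\sigma+b)$ on an overwhelming event.

These combine Bousquet's (2002) inequality with van der Vaart and Wellner (1996, Theorem 2.14.1) and Giné and Guillou (2001), respectively. Conditioning on $\nu$ gives the same bounds for compensated Poisson sums.

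The envelope of $\{\chi_u:u\in B_r\}$ has $PF^2\le C\epsilon r$. Thus $\|\sup_{B_r}|g^E-Q|\|_2\le C\sqrt r$ for $r\ge1$. Applying (F1) on dyadic shells and using (2) yields
$$P\Big\{\sup_{|u|\ge r}(g^E(u)+|u|)\ge z-1\Big\}\le Ce^{-c(r^2+z)},\qquad r,z\ge0.\tag{3}$$
The same holds for $g_n$. In particular, the $\hat u_t^{(r)}$ have uniformly bounded moments of every order.

### S2 Centering and stability

**Lemma 1.** *Let $N^\mu(u)$ be the compensated Poisson integrals of a fixed bounded class, under a finite intensity $\mu$. If $\mu'\le(1+\gamma)\mu$ with $\gamma\geq0$, and $D$ is bounded and deterministic, then*
$$E\sup(N^{\mu'}+D)\le E\sup(N^\mu+D)+\gamma E\sup|N^\mu|.$$

*Proof.* Adding independent centered noise raises $\mu'$ to $(1+\gamma)\mu$ and cannot decrease the expected supremum. Retain each point of the enlarged process with probability $1/(1+\gamma)$. Given the enlarged process, $(1+\gamma)N^\mu$ has mean $N^{(1+\gamma)\mu}$. Apply Jensen's inequality. ∎

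Pimentel (2014) related the mean location of a maximum to linear perturbations and, for Brownian motion, to a covariance with the maximum. Lemmas 2 and 5 develop quantitative Poisson versions of those ideas.

**Lemma 2.** *Let the set $E$ depend only on $X$, and put $\Psi(y)=E\sup_{B_R}\{g^E(u)+y^\top u\}$. Uniformly in such sets and in $|y|\le1$,*
$$\Psi(y)=\Psi(0)+\tfrac12y^\top V^{-1}y+\tilde O(\epsilon|y|+\epsilon^2).$$
*Consequently $|E\hat u_t|=\tilde O(\epsilon)$.*

*Proof.* Put $w=V^{-1}y$ and $N^E=g^E-Q$. By (3), replacing $B_R$ with $w+B_R$ costs $O(e^{-cR^2})$. By (2), for $u\in B_R$,
$$g^E(u+w)+y^\top(u+w)=N^E(w)+\{N^E(u+w)-N^E(w)\}+Q(u)+\tfrac12y^\top w+\tilde O(\epsilon|y|).$$
The first term has mean zero.

Move each observation from $L_1$ to $L_1-\epsilon X^\top w$. This preserves the set $E$. The process in braces then has the form of $N^E(u)$, with two changes controlled by C4. The score changes by $O(\epsilon|y|)$, which costs $\tilde O(\epsilon|y|)$ by (F1). The intensity on the slab changes by a factor $1+O(\epsilon|y|)$, which costs the same by Lemma 1 applied in both directions. This proves the expansion.

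Finally, $y^\top E\hat u_t\le\Psi(y)-\Psi(0)+n^{-10}$ when the set is the whole space. Take $y=\pm\epsilon e_i$. ∎

**Lemma 3.** *Let $\bar g$ be a random function on $B_R$ with maximizer $\bar u$, and put $\phi(y)=\sup\{\bar g(u)+y^\top u\}$. Suppose that $E\phi(y)-E\phi(0)\le C|y|^2$ for $n^{-1/5}\le|y|\le1$. Let $n^{-1/5}\le\lambda\le1/(2\sqrt p)$. If $\tilde u\in B_R$ and $\zeta\ge0$ satisfy*
$$\bar g(\tilde u)\ge\phi(0)-\lambda|\tilde u-\bar u|-\zeta,$$
*then $E|\tilde u-\bar u|\le C(\lambda+E\zeta/\lambda)$.*

*Proof.* Put $y_i=2\sqrt p\,\lambda e_i$. Some $y=\pm y_i$ satisfies $y^\top(\tilde u-\bar u)\ge2\lambda|\tilde u-\bar u|$. Bound $\phi(y)$ below at $\tilde u$ and $\phi(-y)$ below at $\bar u$. Second differences of the convex function $\phi$ are nonnegative, so
$$\lambda|\tilde u-\bar u|\le\zeta+n^{-10}+\sum_i\{\phi(y_i)+\phi(-y_i)-2\phi(0)\}.$$
Take expectations. ∎

By (F1) and (3), $E\{\sup_{B_R}g-g(\hat u^{(r)})\}\le Ce^{-cr^2}+n^{-10}$. Lemmas 2 and 3, followed by interpolation between the first and fourth moments, give
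$$\|\hat u_t-\hat u_t^{(r)}\|_2\le C(e^{-cr^2}+n^{-c}),\qquad1\le r\le R.\tag{4}$$

**Proof of Theorem 1.** Assume without loss of generality that $\kappa\le1/15$, and put $\lambda=n^{-1/6-\kappa/2}$. Let $\phi_k(y)=\sup_{B_R}\{g_k(u)+y^\top u\}$, and let $\bar u$ maximize $g_n$ on $B_R$. Take $\Psi$ from Lemma 2 for the whole space.

*Comparison with the Poisson sample.* On an overwhelming event, $n\le\nu\le n+2\sqrt n\log n$. Also $g=(\nu/m)g_\nu$. For $k$ in this range,
$$E(g_k\mid O_1,\dots,O_n)=Q+(n/k)(g_n-Q).$$
Jensen's inequality therefore gives $E\phi_n(y)\le\Psi(y)+\tilde O(n^{-1/2})$.

Given $\nu=k$, the vector $\hat u$ is symmetric in $O_1,\dots,O_k$. Hence $E\{g_n(\hat u)\mid\nu=k\}=E\{g_k(\hat u)\mid\nu=k\}$, and
$$E\phi_n(0)\ge Eg_n(\hat u)\ge\Psi(0)-\tilde O(n^{-1/2}).$$
Thus $g_n$ satisfies the hypothesis of Lemma 3, and $E\{\phi_n(0)-g_n(\hat u)\}=\tilde O(n^{-1/2})$. It follows that $E|\hat u-\bar u|\le C\lambda$.

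*Estimated scores.* Let $\hat g_n$ be $g_n$ with $\hat W_t$ in place of $W_t$. Condition on the training sample of each fold in turn. By C5, the conditional mean of that fold's contribution to $\hat g_n-g_n$ has Lipschitz constant $O(n^{-1/6-\kappa})$. By (F2) at dyadic values of $|u-u'|$, its centered increments are uniformly
$$\tilde O\{n^{-1/4-\kappa}(|u-u'|^{1/2}+\epsilon)\}\le\tfrac12\lambda|u-u'|+\tilde O(n^{-1/3-3\kappa/2}).$$
The same bound holds after summing over folds.

Put $\tilde u=\{\hat\theta(t)-\theta(t)\}/\epsilon$. On the intersection of $\mathcal E_n$ with an overwhelming event, every $u\in B_R$ satisfies
$$g_n(\tilde u)\ge g_n(u)-\lambda|\tilde u-u|-\lambda^2.$$
Taking $u=0$ and using (3), we may also assume $\tilde u\in B_R$. Apply Lemma 3, replacing $\tilde u$ by $\bar u$ off this event. We obtain $E\{|\tilde u-\hat u|I_{\mathcal E_n}\}\le C\lambda=o(n^{-1/6})$. By Lemma 2, the theorem holds with $Y_n(t)=n^{1/3}\epsilon(\hat u_t-E\hat u_t)$. ∎

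### S3 The shared observations

For a function $\omega$ with $\omega\varrho$ Lipschitz, and for $\theta\ne\theta'$, put
$$\Gamma_\omega(\theta,\theta')=\int xx^\top(\omega\varrho)(x^\top\theta,\tilde x)\,\delta_0\{x^\top(\theta'-\theta)\}\,d\tilde x.$$
Write $\Gamma_{tt'}=\Gamma_{\omega_{tt'}}(\theta(t),\theta(t'))$ and $s=|t-t'|/\epsilon$.

**Lemma 4.** *On $\Theta^2$, $\Gamma_\omega$ is bounded by $C/|\theta-\theta'|$ and has local Lipschitz constant $C/|\theta-\theta'|^2$. Moreover, $|t-t'|\Gamma_{tt'}\to\Gamma_t$ uniformly as $t'\to t$. For $s\ge R^2$ and $u,u'\in B_R$,*
$$\operatorname{Cov}\{N_t(u),N_{t'}(u')\}=\epsilon\,u^\top\Gamma_{tt'}u'+\tilde O(s^{-2}).\tag{5}$$

*Proof.* For fixed $\theta$, the integral is even and homogeneous of degree $-1$ in $b=\theta'-\theta$. When $|b|=1$, compact support makes it vanish unless some coordinate of $\tilde b$ is bounded away from zero. Solving $x^\top b=0$ for the corresponding coordinate of $\tilde x$ gives an integrand that is Lipschitz in $(\theta,b)$. This proves the bounds. With C2 and C3, it also proves the limit.

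Differentiation gives
$$\partial_\theta E(\omega d_\theta d_{\theta'})=\int x(\omega\varrho)(x^\top\theta,\tilde x)I\{x^\top\theta<x^\top\theta'\}\,d\tilde x,$$
so the mixed derivative is $\Gamma_\omega(\theta,\theta')$. The covariance in (5) is $\epsilon^{-1}P(\chi_{t,u}\chi_{t',u'})$. This is $\epsilon^{-1}$ times a mixed difference of $E(\omega_{tt'}d_\theta d_{\theta'})$ with increments $\epsilon u$ and $\epsilon u'$, averaged over the kernel shifts. All arguments lie within $C\epsilon R$ of $(\theta(t),\theta(t'))$. The Lipschitz bound therefore gives an error $O(R^3/s^2)$. ∎

Let $\mathcal A$ be a set of values of $\tilde X$ with Lebesgue measure at most $\alpha$. Let $\mathcal F$ be generated by the Poisson points with $\tilde X\in\mathcal A$. Put $\rho_r=\epsilon r^2+e^{-cr^2}$ and
$$D(u)=\mathbb I\big(\chi_uI\{O\in\mathcal S_t(r),\tilde X\in\mathcal A\}\big),\qquad g^0=g^{\mathcal S_t(r)}-D.$$

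**Lemma 5.** *(i) For $1\le r\le R$,*
$$\|E(\hat u^{(r)}\mid\mathcal F)-E\hat u^{(r)}\|_2\le C(r\sqrt\alpha+\rho_r).$$

*(ii) Let $r=R$ and $\epsilon\le\alpha\le c$. There are random vectors $u^0\in B_R$ and $J$, depending only on the points in $\mathcal S_t(R)$ with $\tilde X\notin\mathcal A$, such that $\|J\|_2=\tilde O(1)$ and*
$$\big\|E(\hat u\mid\mathcal F)-E\hat u-E\{D(u^0)J\mid\mathcal F\}\big\|_2=\tilde O(\alpha^{5/8}),\tag{6}$$
$$E(u^0J^\top)=V^{-1}+\tilde O(\epsilon^{1/4}).\tag{7}$$

*Proof.* Part (i) is trivial for $\alpha>c$, so assume that $\alpha$ is small. By C3, the matrix
$$M=\int_{\mathcal A^c}xx^\top(\omega_{tt}\varrho)(x^\top\theta(t),\tilde x)\,d\tilde x$$
has a bounded inverse. Define
$$j=W_tM^{-1}X\,I\{O\in\mathcal S_t(r),\tilde X\notin\mathcal A\},\qquad J=\mathbb I(j).$$
Then $E|J|^2\le Cr$. Since $\int\{K(z-v)-K(-v)\}\,dv=z$, condition C3 gives $\epsilon^{-1}P(\chi_uj)=u+O(\rho_r)$ on $B_r$.

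For $|y|\le1$, multiply the Poisson intensity by $1+\epsilon y^\top j$, and let $\Lambda_y$ be the likelihood ratio. This shifts the mean of $g^0(u)$ by $y^\top u+O(|y|\rho_r)$. It changes the intensity of the noise by a factor $1+O(\epsilon|y|)$. Lemma 1 therefore gives, uniformly over bounded deterministic functions $D_0$,
$$E\{\Lambda_y\sup_{B_r}(g^0+D_0)\}=E\sup_{B_r}(g^0+D_0+y^\top u)+O(|y|\rho_r).\tag{8}$$
With $\tau=\operatorname{Var}(y^\top J)$, the Poisson exponential formula gives $\|\Lambda_y-1-y^\top J\|_2^2=e^\tau-1-\tau$. Hence
$$\|\Lambda_y-1-y^\top J\|_2\le Cr|y|^2\quad\text{when }r|y|^2\le1.\tag{9}$$

Let $\phi(y)=\sup_{B_r}(g^0+D+y^\top u)$, so that $\|\phi(0)\|_2\le C\sqrt r$. We have $y^\top\hat u^{(r)}\le\phi(y)-\phi(0)+n^{-10}$. Condition on $\mathcal F$, which is independent of $(g^0,J,\Lambda_y)$. Applying (8) and (9) with $y=\pm\epsilon e_i$ gives
$$\|E(\hat u^{(r)}\mid\mathcal F)-E\{\phi(0)J\mid\mathcal F\}\|_2\le C\rho_r.\tag{10}$$
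Now $|\phi(0)-\sup g^0|\le\sup|D|$, and (F1) gives $\|\sup|D|\|_2\le C(\sqrt{\alpha r}+\epsilon)$. Since $E(J\sup g^0\mid\mathcal F)$ is constant, the conditional Cauchy–Schwarz inequality proves (i).

For (ii), let $u^0$ maximize $g^0$ on $B_R$. We have $g^0(\hat u)\ge\sup g^0-2\sup|D|-n^{-10}$. Lemmas 2 and 3, with $\lambda$ of order $\alpha^{1/4}$, give $E|\hat u-u^0|=\tilde O(\alpha^{1/4})$. By (F2) at dyadic scales, on an overwhelming event,
$$|\phi(0)-\sup g^0-D(u^0)|\le|D(\hat u)-D(u^0)|+n^{-10}=\tilde O\{(\alpha|\hat u-u^0|)^{1/2}+\epsilon\}.$$
The left side therefore has $L^2$ norm $\tilde O(\alpha^{5/8})$. Substitute this into (10) and subtract means. Since $E\{D(u^0)J\}=0$, we obtain (6).

To prove (7), apply (8) with $D_0=z^\top u$ and with $D_0=0$. Lemma 2 then gives, for $|y|,|z|\le1/2$,
$$z^\top E(\Lambda_yu^0)\le z^\top V^{-1}y+\tilde O(|z|^2+\epsilon).$$
Taking $z=\pm\epsilon^{1/2}e_i$ yields $E(\Lambda_yu^0)=V^{-1}y+\tilde O(\epsilon^{1/2})$. Subtract the case $y=0$, take $y=\epsilon^{1/4}e_i$, and use (9). ∎

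### S4 Proof of Theorem 2

By the proof of Theorem 1 and Fubini's theorem,
$$\epsilon^{-3/2}(\hat\theta[a]-\theta[a])=\epsilon^{-1/2}\int a(t)^\top(\hat u_t-E\hat u_t)\,dt+o_p(1),\tag{11}$$
and $\epsilon^{-3/2}\sim\sqrt n$. We compare $\hat u_t$ with the linear statistic
$$\ell_t=V_t^{-1}\{N_t(e_1),\dots,N_t(e_p)\}^\top.$$
Let $Y$ be either $\hat u_t$ or $\ell_t$, and let $Y'$ be either $\hat u_{t'}$ or $\ell_{t'}$.

For a radius $r$, let $\mathcal A$ consist of the support points $\tilde x$ with $|x^\top\{\theta(t)-\theta(t')\}|\le2C_1\epsilon r$. By C2, its measure is at most $\alpha=Cr/s$. The overlap $\mathcal S_t(r)\cap\mathcal S_{t'}(r)$ lies in $\{\tilde X\in\mathcal A\}$. Functions of the points in the two slabs are thus conditionally independent given $\mathcal F$. Their covariance equals the covariance of their conditional expectations.

*Nearby horizons.* Take $r=\log\log n$. The bounds (4) and Lemma 5(i) also hold for $\ell_t$ and its restriction to the slab, by direct variance calculations. Hence
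$$|\operatorname{Cov}(Y,Y')|\le\frac{Cr^3}{1+s}+C(e^{-cr^2}+n^{-c}).$$
For any fixed $k_0$, the integral of this bound over $0\le s\le R^{k_0}$ is $O(r^4)=o(\log n)$.

*Separated horizons.* Let $s>R^{k_0}$ with $k_0\geq2$, and take $r=R$. Mark the objects at $t'$ with primes. The pairs $(u^0,J)$ and $(u^{0\prime},J')$ and the $\sigma$-field $\mathcal F$ are mutually independent. The leading term in (6) has norm $\tilde O(\alpha^{1/2})$. Therefore
$$\operatorname{Cov}(\hat u_t,\hat u_{t'})=E\{JJ'^\top\Sigma(u^0,u^{0\prime})\}+\tilde O(s^{-9/8}),$$
where $\Sigma(u,u')=\operatorname{Cov}\{D(u),D'(u')\}$. This is the covariance in (5), because the whole overlap lies in $\{\tilde X\in\mathcal A\}$. Substituting (5) and (7), and using $\epsilon\le C/s$, gives
$$\operatorname{Cov}(Y,Y')=\epsilon V_t^{-1}\Gamma_{tt'}V_{t'}^{-1}+\tilde O(s^{-9/8})\tag{12}$$
for $(Y,Y')=(\hat u_t,\hat u_{t'})$. Since $E(\ell_t\mid\mathcal F)=V_t^{-1}\{D(e_i)\}_{i\le p}$, the same calculation proves (12) for the other three pairs. Choose $k_0$ so large that the error in (12) integrates to $o(1)$ over $s>R^{k_0}$.

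*The limit.* For each of the four pairs, we now have
$$\epsilon^{-1}\iint a(t)^\top\operatorname{Cov}(Y,Y')a(t')\,dt\,dt'=\iint_{|t-t'|>\epsilon R^{k_0}}a(t)^\top V_t^{-1}\Gamma_{tt'}V_{t'}^{-1}a(t')\,dt\,dt'+o(\log n).$$
By Lemma 4 and dominated convergence, the right side is $\{\sigma_a^2+o(1)\}\log n$, because $2\log\{1/(\epsilon R^{k_0})\}\sim\frac23\log n$. The four leading terms agree, so
$$\operatorname{Var}\Big\{\epsilon^{-1/2}\int a^\top(\hat u_t-\ell_t)\,dt\Big\}=o(\log n).$$
The variable $(\epsilon\log n)^{-1/2}\int a^\top\ell_t\,dt$ is a compensated Poisson sum with summands bounded by $C\epsilon^{1/2}$. Its variance tends to $\sigma_a^2$, so all its higher cumulants tend to zero. Together with (11), this proves the limit law.

Finally, suppose that $|x^\top\dot\theta(t)|\ge c$ on the support. By continuity in $t$, $|x^\top\{\theta(t)-\theta(t')\}|\ge c|t-t'|$ there. Slabs of radius $r\le cs$ are then disjoint. Thus $\operatorname{Cov}(\hat u_t,\hat u_{t'})$ vanishes for $s>CR$, and by (4) it is otherwise $O(e^{-cs^2}+n^{-c})$. The leading term in (11) has bounded variance. ∎

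### S5 Proof of Theorem 3

For a small smooth function $q(L)$, multiply the law of $T^*(1)$ given $(L,U)$ by
$$1+q(L)\left[\frac{I\{T^*(1)>t_2\}}{P\{T^*(1)>t_2\mid L,U\}}-\frac{I\{T^*(1)\le t_1\}}{P\{T^*(1)\le t_1\mid L,U\}}\right].$$
Keep the law of $T^*(0)$ given $(L,U)$, the law of the other variables, and the independences in C6. The resulting law satisfies A1–A7 and has conditional effect $\Delta_t+q$ on $\mathcal T$. Its observed-data chi-squared divergence from $P$ is at most $CEq(L)^2$.

The value changes by $E(qd_\theta)$, whose gradient is $\gamma_q(\theta)=\int x(q\varrho)(x^\top\theta,\tilde x)\,d\tilde x$. This gradient is bounded and Lipschitz with constant $C\|q\|_{C^1}$. By C1 and the first-order condition, the new maximizer is unique and satisfies
$$\theta_q(t)-\theta(t)=V_t^{-1}\gamma_q(\theta(t))+O(\|q\|_{C^1}^2).\tag{13}$$

Let $\eta$ be a smooth density supported in $[-1,1]$. Put $\beta=n^{-1/(8k+8)}$, $b(t)=V_t^{-1}a(t)$ and
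$$\bar q(l,\tilde x)=\int b(t)^\top x\ \beta^{-1}\eta\Big(\frac{l-x^\top\theta(t)}\beta\Big)\,dt.$$
Both $E\bar q^2$ and $\int b(t)^\top\gamma_{\bar q}(\theta(t))\,dt$ are double integrals over $(t,t')$. On $|t-t'|\le C\beta$, their integrands are $O(1/\beta)$. Elsewhere, each integrand is an average of $b(t)^\top\Gamma_\omega(\theta,\theta')b(t')$ with $\omega\equiv1$, over arguments within $\beta$ of $\theta(t)$ and $\theta(t')$.

By the argument of Lemma 4, both quantities equal $\{2I_a+o(1)\}\log(1/\beta)$. Here $I_a$ is $\int b^\top\Gamma_tb\,dt$ with $\omega_{tt}$ replaced by one. It is positive because $\sigma_a^2>0$ and $\omega_{tt}$ is bounded.

Take $q_n=(n\log n)^{-1/2}\bar q$, and let $P_n$ be the corresponding law. Then $\|q_n\|_{C^k}=O(n^{-3/8})$ and $nEq_n^2=O(1)$. By (13), $\theta_{P_n}[a]-\theta_P[a]$ has exact order $\sqrt{\log n/n}$. The two sample laws have bounded chi-squared divergence, which gives contiguity and keeps their total variation distance away from one. Le Cam's two-point argument completes the proof. ∎

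## References

- Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.* 47.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Cui, Y. and Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *JASA* 116.
- Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
- Groeneboom, P., Hooghiemstra, G. and Lopuhaä, H. P. (1999). Asymptotic normality of the $L_1$ error of the Grenander estimator. *Ann. Statist.* 27.
- Jiang, R., Lu, W., Song, R. and Davidian, M. (2017). On estimation of optimal treatment regimes for maximizing $t$-year survival probability. *JRSS B* 79.
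- Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.
- Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.
- Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *J. Appl. Probab.* 51.
- Shi, C., Lu, W. and Song, R. (2018). A massive data framework for M-estimators with cubic-rate. *JASA* 113.
- van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Volgushev, S. (2020). Smoothed quantile regression processes for binary response models. *Econometric Theory* 36.
- Wang, L. and Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *JRSS B* 80.
- Xia, J., Zhan, Z. and Zhang, J. (2022). Doubly robust estimation of optimal treatment regimes for survival data using an instrumental variable. arXiv:2210.05538.
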